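# The Price of Monotonicity in Contextual False Discovery Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Side information can make multiple testing more powerful, provided that one learns how to weight the different contexts. The standard route to online false discovery rate (FDR) control is monotonicity: a discovery must never lower a later significance level. The contextual generalized alpha-investing rules of Chen and Kasiviswanathan take this route. We ask how much of the power of the best weighting a monotone procedure can learn to collect.

We prove that no monotone procedure, online or offline, can guarantee any positive fraction of it, even with two contexts and an infinite i.i.d. stream. If the procedure runs at level $\alpha$ and the best weighting is held to level $(1-\epsilon)\alpha$, the optimal fraction with $K$ contexts is, up to universal constants,
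$$\epsilon+\frac{1}{K\log\big(2+1/(K\epsilon)\big)}.$$
It is attained by monotone alpha-investing rules that control FDR at every time. For procedures whose levels converge in each context, the optimal fraction is $\min\{1,K\epsilon/(K-1)\}$, up to a factor $1-\alpha$.

## 1 Introduction

In online multiple testing, hypotheses arrive one at a time, and each must be accepted or rejected on arrival. A hypothesis often comes with a *context*, such as the web page in an A/B test or the location of a genetic variant. Some contexts deserve a larger share of the error budget than others, but the right shares are rarely known in advance.

Chen and Kasiviswanathan (2019) introduced contextual generalized alpha-investing (GAI) rules for this setting. They proved that every *monotone* rule in the class controls FDR. They also proposed training a weight function on the stream to maximize the number of discoveries, and left its convergence open. Their monotonicity argument treats the weight function as fixed. Once it is trained, a discovery in one context may lower the level in another, which monotonicity forbids.

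A monotone rule can still learn. For instance, it can spend the reward for a discovery on later hypotheses from the same context, so that productive contexts receive higher levels. This suggests a question: *can a monotone rule learn to do as well as the best weighting?* Our contributions are as follows.

**(1) An Impossibility Result.** Already with two contexts, no monotone procedure that controls FDR guarantees a positive fraction of the power of the best weighting (Theorem 1). The procedure may be randomized and may see all the p-values at once. A qualitative form of the obstruction also holds in the normal means model (Proposition 1).

**(2) A Tight Trade-off.** We determine the optimal fraction up to universal constants, for every number of contexts and every gap between the two levels (Corollary 1). The matching rules are monotone contextual GAI rules that use only past decisions and contexts.

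**(3) Rules that Converge to a Weighting.** For these rules we find the optimal fraction up to a factor $1-\alpha$ (Theorems 2 and 3). For fixed $K$ it is of order $\epsilon$, while general monotone rules achieve order $1/\log(1/\epsilon)$. An optimal monotone rule must therefore keep using different levels within one context.

### 1.1 Related Work in the Offline Setting

Genovese et al. (2006) studied weighted versions of the Benjamini–Hochberg (BH) procedure, and Roquain and van de Wiel (2009) derived optimal weights for known alternatives. Data-driven weights can be asymptotically optimal (Durand, 2019). Cross-weighting (Ignatiadis and Huber, 2021) and masking (Lei and Fithian, 2018) allow learning with finite-sample FDR control. None of these three methods requires monotone decisions.

Another line of work does impose monotonicity. Bogomolov and Nandi (2025) prove FDR control for weights that are monotone in the p-values, which covers several group-adaptive BH procedures. Theorem 1 applies to every weighted BH procedure of that kind. For the familywise error rate, Tamhane and Liu (2008) discuss failures of monotonicity under weighting, and Li and Dong (2026) find minimax monotone tests of two Gaussian hypotheses. We know of no earlier bound on the asymptotic power that monotonicity costs when weights must be learned under FDR control.

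### 1.2 Notation and Organization

We write $[K]=\{1,\dots,K\}$, $z_+=\max\{z,0\}$, and $|y|=\sum_i y_i$ for a nonnegative vector $y$. Throughout, $K\ge2$ and $0<\alpha\le1/4$.

**Organization.** Section 2 reviews monotone rules. Section 3 states the limits on their power, and Section 4 constructs rules that reach those limits. The proofs are in Appendices A and B.

## 2 Monotone Contextual Testing: A Survey

Hypothesis $t$ has a context $X_t\in[K]$, a p-value $P_t$, and a hidden label $H_t$, with $H_t=0$ for a null. The decision $R_t$ equals $1$ for a rejection. Let $R(T)$, $V(T)$ and $S(T)$ count all, false and true discoveries up to time $T$. Then $\mathrm{FDR}(T)=\mathbb E[V(T)/(R(T)\vee1)]$.

**Contextual GAI Rules.** Alpha-investing is due to Foster and Stine (2008) and was generalized by Aharoni and Rosset (2014). A contextual GAI rule rejects when $P_t\le\alpha_t$, where $\alpha_t$ depends on $R_1,\dots,R_{t-1}$ and $X_1,\dots,X_t$. It starts with wealth $w_0\in(0,\alpha)$, pays a penalty for each test, and earns a reward for each discovery.

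Our constructions use the penalty $\alpha_t$ and the rewards of Ramdas et al. (2017), namely $\alpha-w_0$ for the first discovery and $\alpha$ for each later one. With these choices, the rule is a contextual GAI rule whenever
$$\sum_{l\le t}\alpha_l\le w_0+\alpha\,(R(t-1)-1)_+\quad\text{for all }t.\tag{1}$$
It is *monotone* if $\alpha_t$ is nondecreasing in the past decisions for fixed contexts. Under independence, Chen and Kasiviswanathan (2019) show that monotone rules have $\mathrm{FDR}(T)\le\alpha$, and that all contextual GAI rules have $\mathbb EV(T)\le\alpha\,\mathbb E[R(T)\vee1]$.

**Monotone Procedures.** Our negative results cover a larger class. A *procedure* specifies, for each $T$, decisions $R_1,\dots,R_T$ as functions of the $T$ p-values, the $T$ contexts and an independent random seed. It is *monotone* if every decision is nonincreasing in every p-value. By induction on $t$, monotone contextual GAI rules are monotone procedures.

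For a monotone procedure, define the *threshold* $\tau_t$ as the supremum of the values of $P_t$ that lead to $R_t=1$ with all other inputs fixed, where $\sup\emptyset=0$. For an online rule with levels in $[0,1]$, this is $\alpha_t$.

**Other Online Results.** Monotonicity underlies the FDR proofs of Javanmard and Montanari (2018) and Ramdas et al. (2017), and is still used in recent work (Kuang et al., 2026). Xu and Ramdas (2020) avoid it with a different budget. Gang et al. (2020) learn local false discovery rates and obtain asymptotic control. Hao et al. (2026) bound the loss caused by depleted levels after a long run of nulls. The loss studied here occurs in stationary streams and has a different cause.

## 3 Statistical Power of Monotone Procedures

**Mixture Model.** In a *model*, the triples $(X_t,H_t,P_t)$ are i.i.d. with $\Pr[X_t=x]=q_x>0$ and $\Pr[H_t=1\mid X_t=x]=\pi_x$. Given $X_t=x$, a null p-value is uniform, and a non-null p-value has a continuous distribution function $F_x$ with $F_x(u)\ge u$. Put
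$$G_x(u)=(1-\pi_x)u+\pi_xF_x(u).$$
The model is *regular* if, for each $x$, we have $\pi_x>0$, $F_x$ is concave, and $F_x(u)\ge u\log^5(1/u)$ for all small $u$. Normal means alternatives satisfy both conditions on $F_x$. The tail condition lets an online rule start from little wealth.

**The Best Weighting.** Our benchmark at level $\beta$ is
$$D_\beta=\max\Big\{\sum_xq_xG_x(a_x)\;:\;a\in[0,1]^K,\ \ \sum_xq_xa_x\le\beta\sum_xq_xG_x(a_x)\Big\}.\tag{2}$$
This is the largest discovery rate that fixed levels can sustain when each discovery earns $\beta$. It is the population version of weighted BH with the best weights. At least a fraction $1-\beta$ of these discoveries are true.

**Definition 1 (Efficiency).** Let $\epsilon\in[0,1)$, $\beta=(1-\epsilon)\alpha$ and $c\in[0,1]$. A procedure is *$c$-efficient at slack $\epsilon$* if one of the following holds.

- **(F)** In every model, $\limsup_T\mathrm{FDR}(T)\le\alpha$. In every regular model, $\Pr[S(T)/T\ge cD_\beta-\nu]\to1$ for all $\nu>0$.
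- **(M)** In every model, $\mathbb EV(T)\le\alpha\,\mathbb ER(T)+o(T)$. In every regular model, $\liminf_T\mathbb ES(T)/T\ge cD_\beta$.

Let $\rho_K(\epsilon)$ be the supremum of such $c$ over monotone procedures.

Under (F), power is measured in probability because rejecting everything with probability $\alpha$ controls FDR and inflates expected power. Our negative results hold under either condition, and our rules satisfy both.

**Theorem 1 (Price of Monotonicity).** *For every $\epsilon\in[0,1)$ and every integer $n\ge1$,*
$$\rho_K(\epsilon)\le\Big(\sqrt\epsilon+\frac1{\sqrt{K-1}}\Big)^2\qquad\text{and}\qquad\rho_K(\epsilon)\le\frac{12}{n(K-1)}+\frac{4^{n+1}\epsilon}{3n}.$$
*In particular, $\rho_K(0)=0$ for every $K\ge2$.*

The proof uses two kinds of context. A *source* earns more wealth than it spends. A *sink* almost breaks even, so a small subsidy from a source buys many discoveries there. An efficient procedure must pay this subsidy, and a monotone one must keep paying it when p-values elsewhere decrease. Making $K-1$ contexts into sinks at once gives the first bound. Comparing several instances with one that dominates them all is also the approach of Immorlica et al. (2008) for cross-monotonic cost sharing.

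For the second bound we strengthen the source $n$ times. Each step doubles the available surplus and halves the threshold at which it is collected. The required subsidy doubles, but monotone thresholds cannot move down. Each hypothesis can therefore contribute substantially at only a bounded number of steps.

The first bound needs error control only in regular models. The second also uses error control under non-concave alternatives, which the guarantees in Section 2 provide.

**Remark 1.** Without monotonicity, efficiency $1-\alpha$ is attainable at slack $0$. As in Ignatiadis et al. (2016), choose $a$ to maximize the number of rejections subject to $\sum_ta_{X_t}\le\alpha R(T)$. The Glivenko–Cantelli theorem gives $V(T)\le\alpha R(T)+o(T)$. If $a^*$ attains $D_\alpha$ in a regular model, then $\theta a^*$ is strictly feasible for $0<\theta<1$, so $\liminf R(T)/T\ge D_\alpha$. Thus (M) holds with $c=1-\alpha$.

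**Procedures that Converge to a Weighting.** A monotone procedure *settles* if, in each regular model, there is a vector $a$ with $T^{-1}\sum_{t\le T}\mathbb E|\tau_t-a_{X_t}|\to0$.

**Theorem 2 (Settling Procedures).** *If a monotone procedure settles and is $c$-efficient at slack $\epsilon$, then $c\le K\epsilon/(K-1)$.*

For example, take two contexts, $\alpha=0.1$ and $\beta=0.09$. No settling monotone procedure can guarantee more than $0.2\,D_\beta$ true discoveries per hypothesis.

**The Normal Means Model.** The hard models above are built for the purpose, but the conflict also arises for one-sided p-values from $\mathcal N(\mu_x,1)$ alternatives. Here we compare with the *Bayes rule*. It rejects when $\Pr[H_t=0\mid X_t,P_t]\le v$, with $v>\alpha$ chosen so that $\mathbb EV(T)=\alpha\,\mathbb ER(T)$. Let $S^*$ be its expected number of true discoveries per hypothesis.

**Proposition 1.** *There are two normal means models with $K=2$ such that no monotone procedure satisfies $\mathbb EV(T)\le\alpha\,\mathbb ER(T)+o(T)$ and $\liminf_T\mathbb ES(T)/T\ge S^*$ in both.*

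## 4 Reinvestment Generalized Alpha-Investing Rules

Let $I$ be a finite set of *accounts*, each serving one context. Hypothesis $t$ is assigned to an account according to $X_t$ and the residue of $t$ modulo a fixed period. An *allocation map* is a continuous, coordinatewise nondecreasing map $\Psi:\mathbb R_+^I\to\mathbb R_+^I$ such that $\Psi(\lambda y)=\lambda\Psi(y)$ for $\lambda\ge0$ and $|\Psi(y)|\le|y|$.

> **Reinvestment rule with map $\Psi$.** Divide time into blocks $r=1,2,\dots$ of lengths $\ell_r=\lceil e^{\sqrt r}\rceil$. Let $n_{r,i}$ and $y_{r,i}$ count the hypotheses and discoveries of account $i$ in block $r$. Omit the first discovery of the whole stream from $y$, and put $n_0=y_0=0$.
>
> In block $r$, test the first $n_{r-1,i}\vee1$ hypotheses of account $i$ at level
> $$A_{r,i}=\min\Big\{1,\ \frac1{n_{r-1,i}\vee1}\Big(\frac{w_0}{|I|\,r(r+1)}+\alpha\Psi_i(y_{r-1})\Big)\Big\},$$
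> and any further ones at level $0$.

**Proposition 2 (FDR Control).** *A reinvestment rule is a monotone contextual GAI rule. Suppose that, given all contexts and labels, the p-values are independent and the null p-values are super-uniform. Then $\mathrm{FDR}(T)\le\alpha$ and $\mathbb EV(T)\le\alpha\,\mathbb E[R(T)\vee1]$ for every $T$.*

In a model, let $f_i>0$ be the long-run fraction of hypotheses assigned to account $i$, and let $G_i$ be the function $G_x$ of its context. Put $y_i(a)=\alpha f_iG_i(a_i)$. Call $a\in[0,1]^I$ *affordable* if $f_ia_i\le\Psi_i(y(a))$ for all $i$.

**Lemma 1 (Convergence).** *In a regular model there is a greatest affordable vector $\bar a$. Almost surely, $A_r\to\bar a$ and*
$$\lim_T\frac{S(T)}T\ge(1-\alpha)\sum_if_iG_i(\bar a_i).$$
*With one account per context, the rule settles.*

Suppose a maximizer $a^*$ of (2) at level $\alpha$ were known. Splitting $|y|$ in proportion to $q_xa_x^*$ would make $a^*$ affordable. The loss in Theorem 1 therefore comes from having to learn the weights.

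**The Harmonic Rule.** Use one account per context. For $\epsilon\le(K-1)/K$, put $\gamma=K\epsilon/(K-1)$ and
$$\Psi_x(y)=(1-\epsilon)\Big(\frac{1-\gamma}{y_x}+\frac{\gamma}{|y|}\Big)^{-1},$$
extended by continuity. For larger $\epsilon$, use the rule for $\epsilon=(K-1)/K$. At $\gamma=0$ each context keeps its own rewards, and at $\gamma=1$ the rewards are shared equally.

**Theorem 3.** *The harmonic rule settles, and is $c$-efficient at slack $\epsilon$ with $c=(1-\alpha)\min\{1,K\epsilon/(K-1)\}$.*

This matches Theorem 2 up to the factor $1-\alpha$. As $K\to\infty$ it also matches the first bound of Theorem 1 up to that factor.

**The Donor Rule.** For $\epsilon>0$, let $N=\max\{1,\lceil\log_2(1/(K\epsilon))\rceil\}$. Each context $x$ has a *keeper* account $(x,0)$, used at even times. It also has *donor* accounts $(x,k)$ for $k\in[N]$, used when $t\equiv2k-1\pmod{2N}$. Set
$$\Psi_{x,k}(y)=(1-2^{-k})\,y_{x,k}\quad(k\ge1),\qquad\Psi_{x,0}(y)=y_{x,0}+\frac1K\sum_{x'}\sum_{k=1}^N2^{-k}y_{x',k}.$$
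This is a linear allocation map. The rule cannot know how much a context can spare, so it tries geometrically spaced donation rates in parallel. This is a version of the classify-and-randomly-select method of Awerbuch et al. (1994).

**Theorem 4.** *The donor rule is $c$-efficient at slack $\epsilon$ with $c=(1-\alpha)/(8KN)$.*

**Corollary 1 (Tight Trade-off).** *For $0<\epsilon<1$,*
$$\frac3{32}\max\Big\{\epsilon,\frac1{KN}\Big\}\le\rho_K(\epsilon)\le104\max\Big\{\epsilon,\frac1{KN}\Big\}.$$

## 5 Conclusion

Monotonicity gives short proofs of FDR control, but it prevents a procedure from learning weights with any constant-factor guarantee. A method that converges to the best weighting in every regular model must sometimes withdraw a rejection when the evidence elsewhere improves. With slack in the level, reinvestment rules reach the best possible order of power.

Our power results are asymptotic and worst-case, and the rules have not been tuned for short streams. The sharp constant in Corollary 1 remains open, as does the factor $1-\alpha$ between Theorems 2 and 3.

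## A Missing Details from Section 3

**Coupling.** Generate $P_t=G_{X_t}^{-1}(U_t)$ from i.i.d. uniform variables $U_t$. One model *dominates* another if it has the same $q$ and each of its functions $G_x$ is pointwise at least as large. Run both models on the same contexts, uniforms and seed. Every p-value is then weakly smaller in the dominating model. For a monotone procedure, every $R_t$ and every $\tau_t$ is weakly larger there.

The next lemma uses the classical bound on the total influence of a monotone function (see O'Donnell, 2014).

**Lemma 2.** *For a monotone procedure in any model, both*
$$R(T)-\sum_{t\le T}G_{X_t}(\tau_t)\qquad\text{and}\qquad V(T)-\sum_{t\le T}(1-\pi_{X_t})\tau_t$$
*have mean zero and second moment $O(T^{3/2})$.*

*Proof.* Condition on the contexts and the seed. The pairs $(U_t,H_t)$ are independent, and $R_t=\mathbf 1\{P_t\le\tau_t\}$ almost surely. Let $Z_t$ be $R_t-G_{X_t}(\tau_t)$ in the first case and $R_t(1-H_t)-(1-\pi_{X_t})\tau_t$ in the second. Then $|Z_t|\le1$, and $Z_t$ has mean zero given the other pairs.

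For $l\ne t$, let a prime denote the result of resampling pair $l$ independently. Since $\mathbb E[Z_lZ_t']=0$,
$$\mathbb E[Z_lZ_t]\le\mathbb E|Z_t-Z_t'|\le\mathbb E|R_t-R_t'|+\mathbb E|G_{X_t}(\tau_t)-G_{X_t}(\tau_t')|=2\,\mathbb E|R_t-R_t'|.$$
Given all pairs except $l$, monotonicity gives $R_t=\mathbf 1\{U_l\le p\}$ almost surely for some $p$. Hence
$$\mathbb E|R_t-R_t'|=2\,\mathbb E[p(1-p)]=4\,\mathbb E[R_t(\tfrac12-U_l)].$$
By Cauchy–Schwarz, the sum of these terms over $l\neq t$ is at most $4\sqrt{T/12}$. Summing over $t$ proves the lemma. ∎

**Hard Models.** Fix a monotone procedure that is $c$-efficient at slack $\epsilon$. Write $Z_T\succeq z$ to mean $\liminf\mathbb EZ_T\ge z$ under (M), and $\Pr[Z_T\ge z-\nu]\to1$ for all $\nu>0$ under (F). For parameters $\kappa,\pi\in(0,1/4]$, put
$$d=\frac{\alpha}{(1-\pi)(1-\kappa)}<\frac12,\qquad\eta=1-\frac\beta d=1-(1-\epsilon)(1-\pi)(1-\kappa)\le\epsilon+\pi+\kappa.$$

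For $m>0$ and $s\ge0$, let $g_{m,s}$ be piecewise linear through $(0,0)$, $(m,h)$ and $(1,1)$, where $h=(m+s)/d$ is its *height*. We require $h\le\pi/2$. Only ratios of the parameters will matter, so a common rescaling always ensures this. The function $g_{m,s}$ is concave, its second slope lies in $[1-h,1]$, and
$$d\,g_{m,s}(u)-u=\frac{su}m\quad(u\le m),\qquad d\,g_{m,s}(u)-u\le s-(1-d)(u-m)\quad(u\ge m).\tag{3}$$
A source has $s>0$. A sink is a function $g_{M,0}$, and it satisfies $d\,g_{M,0}(u)\le u$ everywhere.

A *profile* $g$ is either the identity, of height $0$, or a maximum of finitely many functions $g_{m,s}$, with the largest of their heights. Fix $0<\zeta\le\pi/2$. Given profiles $g_x$ of heights $h_x$, define
$$q_x=1/K,\qquad G_x(u)=g_x(u)+\zeta(\sqrt u-u),\qquad\pi_x\in[h_x+\zeta,\pi].$$
Then $G_x(u)\ge u$, and $G_x$ has slope at least $1-h_x-\zeta/2\ge1-\pi_x$. So $F_x(u)=(G_x(u)-(1-\pi_x)u)/\pi_x$ defines a model. Since $\pi_xF_x(u)\ge\zeta\sqrt u$, this model is regular whenever its profiles are concave.

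Define the *surplus*
$$\Sigma_T=\frac1T\sum_{t\le T}\big(d\,g_{X_t}(\tau_t)-\tau_t\big)_+.$$

**Lemma 3.** *In such a model with all $\pi_x=\pi$, if $dR(T)/T\succeq z$, then $\liminf\mathbb E\Sigma_T\ge\kappa z-\zeta$.*

*Proof.* We may assume $z>0$. For every $t$,
$$\tau_t\ge d\,G_{X_t}(\tau_t)-\zeta-(d\,g_{X_t}(\tau_t)-\tau_t)_+.$$
Average over $t$, multiply by $1-\pi$, and apply Lemma 2. This gives
$$\frac{V(T)}T\ge\frac\alpha{1-\kappa}\Big(\frac{R(T)}T-\frac{\zeta+\Sigma_T}d\Big)-e_T,\tag{4}$$
where $e_T\ge0$ and $\mathbb Ee_T\to0$. Under (M), taking expectations gives $\zeta+\mathbb E\Sigma_T\ge\kappa d\,\mathbb ER(T)/T-o(1)$, as required.

Under (F), fix $0<z'<z$. The event $dR(T)/T\ge z'$ has probability tending to one. Dividing (4) by $R(T)/T$ on this event yields
$$\mathrm{FDR}(T)\ge\frac\alpha{1-\kappa}\Big(1-\frac{\zeta+\mathbb E\Sigma_T}{z'}\Big)-o(1).$$
Thus $\liminf\mathbb E\Sigma_T\ge\kappa z'-\zeta$. Let $z'\uparrow z$. ∎

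**Lemma 4.** *Let $M\ge s/\eta$. Suppose that $g_1\ge g_{m,s}$, that $g_x=g_{M,0}$ for $x\ge2$, and that all $\pi_x=\pi$. Then*
$$\liminf_T\mathbb E\Sigma_T\ge\frac{\kappa(K-1)}K\Big(\frac{cs}\eta-m-s\Big)-K\zeta.$$

*Proof.* Put $b=s/\eta-m-s\le M$. If $b<0$, the right side is negative, so assume $b\ge0$. For $j\ge2$, define a regular model $\mathcal P_j$ as follows:

- Context $1$ has profile $g_{m,s}$ and $\pi_1=(m+s)/d+\zeta$.
- Context $j$ has profile $g_{M,0}$ and $\pi_j=\pi$.
- Every other context has the identity profile and $\pi_x=\zeta$.

Take $a_1=m$, $a_j=b$ and all other levels zero. Then
$$\sum_xq_xG_x(a_x)\ge\frac{s}{\eta dK},\qquad\sum_xq_xa_x=\frac{(1-\eta)s}{\eta K}=\beta\,\frac{s}{\eta dK}.$$
So $D_\beta\ge s/(\eta dK)$ in $\mathcal P_j$.

Non-nulls outside context $j$ occur at rate at most $(m+s)/(dK)+\zeta$. By efficiency, the number $R^{(j)}(T)$ of rejections in context $j$ under $\mathcal P_j$ satisfies
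$$\frac{dR^{(j)}(T)}T\succeq\frac1K\Big(\frac{cs}\eta-m-s\Big)-\zeta.$$
The model of the lemma dominates every $\mathcal P_j$. Under the coupling it therefore has $R(T)\ge\sum_{j\ge2}R^{(j)}(T)$. Apply Lemma 3. ∎

**Proof of Theorem 1.** *First bound.* Apply Lemma 4 with $g_1=g_{m,s}$. By (3), $\mathbb E\Sigma_T\le s/K$. Let $\zeta\to0$, then $m/s\to0$, and then $\pi\to0$. We obtain
$$c\le(\epsilon+\kappa)\Big(1+\frac1{\kappa(K-1)}\Big).$$
Take $\kappa=\sqrt{\epsilon/(K-1)}$, or let $\kappa\to0$ if $\epsilon=0$. If this value of $\kappa$ exceeds $1/4$, the claimed bound is at least $4\kappa>1$ and holds trivially.

*Second bound.* The bound exceeds $1$ for $\epsilon\ge1/4$. Otherwise take $\kappa\in(\epsilon,1/4]$ and $\pi=\kappa-\epsilon$, so that $\eta\le2\kappa$. For a small $\lambda>0$, put
$$m_i=2^{n-i}\lambda,\qquad s_i=2^{i-n}\lambda\quad(i\in[n]),\qquad M=\lambda/\eta.$$
Let $\mathcal J_i$ be the model of Lemma 4 with $g_1=\max_{k\le i}g_{m_k,s_k}$. Then $\mathcal J_{i+1}$ dominates $\mathcal J_i$. We claim that in $\mathcal J_i$,
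$$(d\,g_1(u)-u)_+\le s_i\,\chi(u/m_i),\qquad\chi(v)=\min\{v,1,3/v\},\quad\chi(0)=0.\tag{5}$$
Fix $k\le i$. By (3), the quantity $d\,g_{m_k,s_k}(u)-u$ is at most $s_ku/m_k\le s_iu/m_i$, and also at most $s_k\le s_i$. If it is positive, then $u<m_k+2s_k\le3m_k$, so $s_k=\lambda^2/m_k<3s_im_i/u$. This proves (5).

Let $\tau_t^i$ be the threshold of hypothesis $t$ in $\mathcal J_i$ under the coupling, and put $v_i=\tau_t^i/m_i$. Monotonicity gives $v_{i+1}\ge2v_i$. The terms $\chi(v_i)$ with $v_i\le1$ sum to at most $2$. The others sum to at most $1+1+\frac34+\frac38+\dots=\frac72$. Hence $\sum_i\chi(v_i)\le6$.

Only context $1$ contributes to the surplus, so for every $T$,
$$\sum_{i=1}^n\frac{\mathbb E_{\mathcal J_i}\Sigma_T}{s_i}\le\frac6K.$$
Apply Lemma 4 to each $\mathcal J_i$ with $(m,s)=(m_i,s_i)$, and let $\zeta\to0$. Since $\sum_i(1+m_i/s_i)\le2\cdot4^n/3$, we get
$$\kappa(K-1)\Big(\frac{nc}\eta-\frac{2\cdot4^n}3\Big)\le6.$$
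Using $\eta\le2\kappa$, this gives $c\le\frac{12}{n(K-1)}+\frac{4^{n+1}\kappa}{3n}$. Let $\kappa\downarrow\epsilon$. For $\epsilon=0$, then let $n\to\infty$. ∎

**Proof of Theorem 2.** Take $m\le s(1/\eta-1)$, $M=Ks/\eta$, $u_0=(m+s)/(1-d)$ and $\zeta<\kappa du_0$. For $j\in[K]$, define a regular model $\mathcal Q_j$. Context $j$ has profile $g_{M,0}$ and $\pi_j=\pi$. Every other context has profile $g_{m,s}$ and $\pi_x=(m+s)/d+\zeta$. Let $a_j$ be the limiting threshold of context $j$ in $\mathcal Q_j$.

We first show that $a_j<u_0$ for some $j$. Suppose not. Consider the model in which every context has profile $g=\max\{g_{m,s},g_{M,0}\}$ and $\pi_x=\pi$. It dominates every $\mathcal Q_j$, so in this model
$$\frac1T\sum_{t\le T}\mathbb E(u_0-\tau_t)_+\to0.$$
Since $G_x(u)\ge u$, Lemma 2 gives $R(T)/T\succeq u_0$.

By (3), $d\,g(u)\le u$ for $u\ge u_0$. As $g$ is increasing, it follows that $(d\,g(u)-u)_+\le(u_0-u)_+$ for all $u$. Thus $\mathbb E\Sigma_T\to0$, and Lemma 3 gives $\kappa du_0\le\zeta$, a contradiction.

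Fix $j$ with $a_j<u_0$. In $\mathcal Q_j$,
$$\pi F_j(a_j)\le a_j\Big(\frac1d-1+\pi\Big)+\zeta\le\frac{(1+\pi)(m+s)}d+\zeta.$$
Each other $\pi_x$ is also at most the right side. By Lemma 2, $S(T)/T$ converges in mean to a constant obeying the same bound.

Now use level $m$ in every source and level $(K-1)(s/\eta-m-s)$ in context $j$. The computation in Lemma 4 shows that $D_\beta\ge(K-1)s/(\eta dK)$. Comparing the two bounds and letting $\zeta\to0$ gives
$$c\le\frac{K\eta\,(1+\pi)(1+m/s)}{K-1}.$$
Let $m/s$, $\pi$ and $\kappa$ tend to zero, so that $\eta\to\epsilon$. ∎

**Proof of Proposition 1.** Let $L=\Pr[H_t=0\mid X_t,P_t]$ and $\varphi(v)=\mathbb E[(\alpha-L)\mathbf 1\{L\le v\}]$. In both models take $q_1=q_2=\pi_2=1/2$ and $\mu_2=1$. In context $2$, $L$ increases continuously and strictly from $0$ to $1$ with the p-value.

In the first model let $\pi_1=0$. Then $\varphi$ is continuous and strictly decreasing on $[\alpha,1)$, and has a root $v_1\in(\alpha,1)$.

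In the second model choose $\alpha<1-\pi_1<v_1$. As $\mu_1\downarrow0$, we have $L\to1-\pi_1$ in probability in context $1$, so $\varphi(v_1)\to(\alpha-1+\pi_1)/2<0$. For small $\mu_1>0$, the root $v_2$ therefore lies in $(\alpha,v_1)$. So the second model dominates the first, yet its Bayes threshold in context $2$ is strictly smaller.

In either model, let $v$ be the root. The function $h_x(u)=G_x(u)-(1-\pi_x)u/v$ has the Bayes threshold $a_x^*$ as its unique maximizer, and $\sum_xq_xh_x(a_x^*)=S^*(1-\alpha/v)/(1-\alpha)$. For a procedure with the two stated properties, Lemma 2 gives
$$\frac1T\sum_t\mathbb Eh_{X_t}(\tau_t)=\frac{\mathbb ES(T)-(1/v-1)\,\mathbb EV(T)}T\ge\frac{1-\alpha/v}{1-\alpha}\,S^*-o(1).$$
By continuity and uniqueness of the maximizers, $T^{-1}\sum_t\mathbb E|\tau_t-a^*_{X_t}|\to0$. By the coupling, this cannot hold in both models. ∎

## B Missing Details from Section 4

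**Proof of Proposition 2.** Each $y_{r,i}$ is a sum of terms $R_t\mathbf 1\{R(t-1)\ge1\}$, so it is nondecreasing in the decisions. Hence so is each level. The levels in block $r$ sum to at most $w_0/(r(r+1))+\alpha|y_{r-1}|$, and summing over blocks gives (1). In particular, $\sum_{t\le T}\alpha_t\le\alpha(R(T)\vee1)$.

The rest is the leave-one-out argument of Javanmard and Montanari (2018) and Ramdas et al. (2017). Condition on the contexts and labels. For a null $t$, let $R'$ be the value of $R(T)$ when $P_t$ is replaced by $0$. Then $R'\ge R(T)\vee1$, with equality if $R_t=1$, and $(R',\alpha_t)$ is independent of $P_t$. Therefore
$$\mathbb E\frac{R_t}{R(T)\vee1}=\mathbb E\frac{R_t}{R'}\le\mathbb E\frac{\alpha_t}{R'}\le\mathbb E\frac{\alpha_t}{R(T)\vee1}.$$
Summing over the nulls gives the FDR bound. Summing $\mathbb ER_t\le\mathbb E\alpha_t$ over the nulls gives the other bound. ∎

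**Proof of Lemma 1.** The map $\Lambda_i(a)=\min\{1,\Psi_i(y(a))/f_i\}$ is continuous and nondecreasing on $[0,1]^I$. A vector is affordable exactly when $a\le\Lambda(a)$. By Tarski's theorem there is a greatest such vector $\bar a$, and $\Lambda(\bar a)=\bar a$.

*The recursion.* By Hoeffding's inequality, $n_{r,i}/\ell_r\to f_i$ almost surely. Also $\ell_{r+1}/\ell_r\to1$. Condition on a context sequence with these limits.

Given the earlier blocks, the number of discoveries of account $i$ in block $r$ is binomial, with $(1+o(1))f_i\ell_r$ trials and success probability $G_i(A_{r,i})$. We always have $A_{r,i}\ge w_0/(|I|\,r(r+1)\ell_r)$. By the tail condition, the binomial mean is eventually at least a constant times $r^{-2}(\sqrt r)^5=\sqrt r$. Chernoff's bound and the Borel–Cantelli lemma give, almost surely,
$$y_{r,i}=(1+o(1))\,f_i\ell_rG_i(A_{r,i}).$$
Since $\Psi$ is nondecreasing and homogeneous,
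$$(1-o(1))\Lambda(A_r)\le A_{r+1}\le\Lambda(A_r)+o(1).\tag{6}$$

*Convergence.* We follow the standard argument for monotone scalable iterations (Yates, 1995). By (6), the vector $a^+=\limsup_r A_r$ satisfies $a^+\le\Lambda(a^+)$. Hence $a^+\le\bar a$.

For the lower bound, fix $\theta^*\in(0,1)$. Each $G_i$ is concave with infinite slope at zero, so $G_i(\theta^*u)>\theta^*G_i(u)$ for $u>0$. Moreover $G_i(\theta u)/\theta$ is nonincreasing in $\theta$. So there is $\nu>0$ with $(1+2\nu)\theta^*\le1$ such that
$$G_i(\theta\bar a_i)\ge(1+2\nu)\theta\,G_i(\bar a_i)\quad\text{for all }i\text{ and }0<\theta\le\theta^*.$$
It follows that $\Lambda(\theta\bar a)\ge(1+2\nu)\theta\bar a$ for these $\theta$.

Let $\theta_r>0$ be the largest $\theta\le\theta^*$ with $A_r\ge\theta\bar a$. By (6), eventually $\theta_{r+1}\ge\min\{\theta^*,(1+\nu)\theta_r\}$, so eventually $\theta_r=\theta^*$. Letting $\theta^*\uparrow1$ proves $A_r\to\bar a$.

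*Discoveries.* A vanishing fraction of each block is tested at level $0$, and the current block is a vanishing fraction of the elapsed time. So the time average of the distance between $\alpha_t$ and the limit for its account tends to zero. This proves the claim about settling. The strong law for bounded martingale differences now gives
$$\lim\frac{R(T)}T=\sum_if_iG_i(\bar a_i),\qquad\lim\frac{V(T)}T\le\sum_if_i\bar a_i\le\alpha\sum_if_iG_i(\bar a_i).$$
Subtracting proves the lemma. ∎

**Notation for the Next Two Proofs.** Let $a^*$ attain $D_\beta$ in a regular model. Put
$$C_x=q_xa_x^*,\qquad Y_x=\alpha q_xG_x(a_x^*),\qquad Y=\sum_xY_x=\alpha D_\beta.$$
Then $\sum_xC_x\le(1-\epsilon)Y$. Contexts with $a_x^*=0$ are given level $0$ and ignored. By Proposition 2 and Lemma 1, an affordable vector $a$ with $|y(a)|\ge c'Y$ proves efficiency $(1-\alpha)c'$ under both (F) and (M).

**Proof of Theorem 3.** Since $D_\beta$ is nondecreasing in $\beta$, we may assume $\epsilon\le(K-1)/K$. The map $\Psi$ is nondecreasing and homogeneous. The function $z\mapsto z/(1-\gamma+\gamma z)$ is concave, so Jensen's inequality gives
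$$|\Psi(y)|\le\frac{(1-\epsilon)|y|}{1-\gamma+\gamma/K}=|y|.$$
Thus $\Psi$ is an allocation map.

Put $z_x=Y_x/Y$ and $v_x=C_x/((1-\epsilon)Y)$, so that $\sum_x z_x=1$ and $\sum_x v_x\le1$. Define
$$\theta_x=\min\Big\{1,\Big(\frac1{v_x}-\frac{1-\gamma}{z_x}\Big)_+\Big\},\qquad a_x=\theta_xa_x^*.$$
We claim that $(1-\theta_x)z_x\le(1-\gamma)v_x$. This is immediate if $\theta_x\in\{0,1\}$. Otherwise $z_x/v_x>1-\gamma$, and
$$(1-\theta_x)z_x=(1-\gamma)-\frac{z_x}{v_x}(1-v_x)\le(1-\gamma)v_x.$$
Summing over $x$ gives $\sum_x\theta_xz_x\ge\gamma$. By concavity $y_x(a)\ge\theta_xY_x$, so $|y(a)|\ge\gamma Y$.

Finally, if $\theta_x>0$, then
$$\Psi_x(y(a))\ge\frac{(1-\epsilon)Y\theta_x}{(1-\gamma)/z_x+\theta_x}\ge(1-\epsilon)Y\theta_xv_x=q_xa_x.$$
So $a$ is affordable. The rule settles by Lemma 1. ∎

**Proof of Theorem 4.** Let $\delta_x=1-C_x/Y_x\le1$, and put
$$Y_+=\sum_{\delta_x\ge0}Y_x,\qquad\Gamma=\sum_{\delta_x\ge0}\delta_xY_x.$$
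Since $\sum_x\delta_xY_x\ge\epsilon Y$, we have $\Gamma\ge\epsilon Y$. Also $|\delta_x|Y_x\le\Gamma$ whenever $\delta_x<0$.

For a parameter $\theta\in[0,1]$, define $a$ as follows:

- Donor $(x,k)$ has level $a_x^*$ if $\delta_x\ge2^{-k}$, and level $0$ otherwise.
- Keeper $(x,0)$ has level $a_x^*$ if $\delta_x\ge0$, and level $\theta a_x^*$ otherwise.

The donors, and the keepers with $\delta_x\ge0$, can afford these levels from the rewards they retain. A keeper with $\delta_x<0$ spends $\theta C_x/2$ and earns at least $\theta Y_x/2$. Its deficit is therefore at most $\theta\Gamma/2$.

If $\delta_x\ge2^{-N}$, some $k\in[N]$ has $\delta_x/2\le2^{-k}\le\delta_x$. That donor gives away at least $\delta_xY_x/(4N)$. Hence each keeper receives at least
$$\frac{\Gamma-2^{-N}Y_+}{4KN}.$$

*Case 1: $\Gamma\ge2^{1-N}Y_+$.* Each keeper receives at least $\Gamma/(8KN)$, so $a$ is affordable with $\theta=1/(4KN)$. The keepers alone give $|y(a)|\ge\theta Y/2=Y/(8KN)$.

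*Case 2: $\Gamma<2^{1-N}Y_+$.* Take $\theta=0$. Then $a$ is affordable, and
$$|y(a)|\ge Y_+/2\ge2^{N-2}\epsilon Y\ge Y/(4K).$$
In both cases $|y(a)|\ge Y/(8KN)$. ∎

**Proof of Corollary 1.** The lower bound follows from Theorems 3 and 4 and $\alpha\le1/4$.

For the upper bound, use the second inequality of Theorem 1. If $K\epsilon\ge1/4$, taking $n=1$ gives
$$\rho_K(\epsilon)\le\frac{24}K+\frac{16\epsilon}3\le104\,\epsilon.$$
Otherwise take $n=\lfloor\log_4(1/(K\epsilon))\rfloor\ge1$. Then $4^n\epsilon\le1/K$ and $N\le2n+2\le4n$, so
$$\rho_K(\epsilon)\le\frac{26}{nK}\le\frac{104}{KN}.\qquad∎$$
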